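# Measuring the Curse of Dimensionality: Exact Rates for Multivariate Transition Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Sangrey (2018) state that the transition density of a $D$-dimensional Gaussian mixture autoregression can be learned at the rate $\log T/\sqrt T$, whatever $D$ is. We show that this statement is false and find the rate that replaces it. Our data follow a vector autoregression whose parameters are redrawn each period from arbitrary distributions on a compact set, selected by a hidden Markov chain. When $D\ge2$ and the data have tail index $\kappa$, the minimax risk in average squared Hellinger distance has order $(\log T/T)^{\kappa/(\kappa+D)}$ if $\kappa<D$, order $\log T/\sqrt T$ if $\kappa=D$, and order $(T\log T)^{(2D-1)/(\kappa+3D-2)}/T$ if $\kappa>D$. A single prior attains all of these rates, without stationarity or mixing. A Dirichlet process prior attains them exactly if $2<\kappa\le D$, and up to a logarithm if $\kappa>D$. For the marginal density of a uniformly ergodic process, the risk is $T^{-\kappa/(\kappa+D-1)}$ up to logarithms.

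**Keywords:** Bayesian Nonparametrics, Minimax Rates, Transition Density, Gaussian Mixtures, Hidden Markov Models, Heavy Tails

**JEL Codes:** C11, C14, C32

## 1 Introduction

Mixtures of Gaussian vector autoregressions are a standard tool for density forecasting. They produce skewness, changing volatility and heavy tails from linear pieces. If the mixing distribution is left unrestricted, the model is nonparametric, and one wants to know how its accuracy depends on the number of series $D$.

Chang and Sangrey (2018, Theorem 7) state that the posterior for the transition density contracts at the rate $\log T/\sqrt T$. They assume a uniformly ergodic hidden Markov mixture with finite variance, and they measure error by the supremum of the Hellinger distance over histories. That theorem cannot be strengthened as it stands, because it is false. We give two-component mixtures on which any given estimator is inconsistent in that distance.

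We therefore average the error over the observed histories and solve the resulting problem. Our main result, Theorem 4, gives the minimax rate up to a constant factor for every $D\ge2$ and every tail index $\kappa>0$. It also gives one prior whose posterior attains the rate without knowledge of $\kappa$. We assume a compact parameter set and finitely many hidden regimes, each with an arbitrary mixing distribution. The lower bound already holds for finite mixtures with constant weights. The upper bound needs no ergodicity and has no exceptional event of fixed probability.

The answer shows which part of the curse of dimensionality is real. With finite variance alone, the best exponent of $1/T$ in the squared error is $2/(D+2)$. For $\kappa\le D$ the exponent equals that of an unconditional Gaussian location mixture on $\mathbb R^D$, so the $D$ conditioning variables cost nothing. For $\kappa>D$ it exceeds $1/2$ in every dimension. Theorems 5 and 6 treat the Dirichlet process prior and the marginal density.

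Section 2 explains the rates informally, and Section 3 reviews earlier work. Section 4 defines the model. Section 5 builds the approximations, and Section 6 states the statistical results. Section 7 concludes. Proofs are in the appendices.

## 2 Intuition

When $|x_{t-1}|\approx r$, the transition density is spread over about $r^D$ unit cubes. Replacing the mixing distribution by $m$ sampled atoms creates a squared error of about $\min(1,r^D/m)$ there, and learning the atoms costs $m\log T/T$. Such states occur with probability $r^{-\kappa}$, so scale $r$ contributes $r^{D-\kappa}/m$ until $r^D$ reaches $m$.

If $\kappa<D$, the largest of these scales dominates. If $\kappa=D$, all dyadic scales contribute equally. If $\kappa>D$, small scales dominate, and it pays to correct them directly. The density varies slowly along rays in $(x_{t-1},x_t)$-space, so the scales below $r$ carry only $r^{2D-1}$ degrees of freedom. Balancing cost and error gives the three rates.

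## 3 Literature Review

Three lines of work are relevant. The first concerns Gaussian location mixtures with $n$ independent observations. Sharp rates are known for compactly supported mixing laws on the line (Chen and Wu 2026) and for multivariate sub-Gaussian ones (Wang and Li 2026). Under a $\kappa$th moment bound, Saha and Guntuboyina (2020) and Kim and Guntuboyina (2022) obtain $n^{-\kappa/(\kappa+D)}$ up to logarithms. Our parameters are bounded, and the heavy tails come from the dynamics, as in Kesten (1973) and Goldie (1991).

The second concerns conditional densities. The closest result is that of Jiang and Guntuboyina (2021). For nonparametric mixtures of regressions with a scalar response, known variance and $p$ bounded regressors, they prove the upper bound $(\log n)^{p+1}/n$. Their bound grows like the $p$th power of the design radius. Norets and Pati (2017) obtain adaptive rates under Hölder smoothness, and Tang and Ghosal (2007) prove consistency of Dirichlet mixtures for transition densities. Ghosal and van der Vaart (2007), Gassiat and Rousseau (2014), and Han, Jiang, and Wu (2024) give rates for other Markov and hidden Markov models. To our knowledge, neither the minimax exponent nor an optimal posterior rate was known for the model studied here.

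The third supplies our tools. Sampling atoms is Maurey's method (Pisier 1981), and Makovoz (1996) showed how compactness improves it. We use the information bounds of Barron and Cover (1991) and Yang and Barron (1999), including the latter's use of a covering bound inside Fano's inequality. Lemma 1 is a sequential form of inequalities of Zhang (2006). Lemma 3 is a variant of the rounding methods of Deville and Tillé (2004) and Bansal (2019); see also Neumayer, Schäfer, and Ullrich (2026). Appendix B uses the classical analysis of Laplace's add-one rule and the packing argument for nearest neighbors (Biau and Devroye 2015).

## 4 Data Generating Process

Fix integers $D\ge2$ and $S\ge1$ and a number $L>1$. Let
$$\Theta=\{\theta=(a,B,\Sigma):\ |a|\le L,\ \|B\|_{\rm op}\le L,\ L^{-1}I\preceq\Sigma\preceq LI\}.$$
Write $\phi_\theta(\cdot\mid x)$ for the $N(a+Bx,\Sigma)$ density on $\mathbb R^D$. For a probability measure $G$ on $\Theta$, put $p_G=\int\phi_\theta\,dG(\theta)$.

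**Definition 1** (Data Generating Process)**.** Let $A$ be an $S\times S$ stochastic matrix and $G_1,\dots,G_S$ probability measures on $\Theta$. The pair $(x_0,z_0)$ has any law. Given the past, draw $z_t\sim A(z_{t-1},\cdot)$, then $\theta_t\sim G_{z_t}$ and an independent $e_t\sim N(0,I)$, and set
$$x_t=a_t+B_tx_{t-1}+\Sigma_t^{1/2}e_t .$$
The class $\mathcal P(\kappa,M)$ consists of these processes with $\Pr(|x_t|>u)\le Mu^{-\kappa}$ for all $t\ge0$ and $u>0$.

We observe $X=(x_0,\dots,x_T)$ with $T\ge2$. The targets are the densities of $x_t$ given $\mathcal F_{t-1}=\sigma(x_0,\dots,x_{t-1})$:
$$p_t=\sum_{s=1}^S\Pr(z_t=s\mid\mathcal F_{t-1})\,p_{G_s}(\cdot\mid x_{t-1}).$$

**Definition 2** (Approximating Model)**.** A *kernel* is a strictly positive conditional density. A parameter $\xi=(A,q^{(1)},\dots,q^{(S)})$ consists of a stochastic matrix and $S$ kernels. Under $\xi$, the regime $z_1$ is uniform and independent of $x_0$, the regimes follow $A$, and $x_t\sim q^{(z_t)}(\cdot\mid x_{t-1})$. We write $q_t^\xi$ for the implied density of $x_t$ given $\mathcal F_{t-1}$.

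Put $p(X)=\prod_{t=1}^Tp_t(x_t)$, define $q^\xi(X)$ likewise, and let $\langle x\rangle=1+|x|$. Constants $c,C>0$ may depend on $D,S,L,\kappa,M$, the prior, and the parameters $k$ and $\rho$ introduced below. They never depend on $T$ or on the particular process.

## 5 Sieve Construction

### 5.1 Distances on the Space of Densities

Let $h^2(p,q)=1-\int\sqrt{pq}$. Let $h_\infty$ be the supremum of $h(p_t,q_t)$ over $t\le T$ and all histories. No method is consistent in this distance.

**Proposition 1** (Inconsistency in the Supremum Distance)**.** *For $b\in(0,1)$, let $P_b$ be the stationary process with $S=1$ and $G=\frac12\delta_{(0,0,I)}+\frac12\delta_{(0,bI,I)}$. It is uniformly ergodic and has all moments. Let $\hat q^T$ be any sequence of possibly randomized estimators. For all but countably many $b$, we have $h_\infty(p_G,\hat q^T)\ge1/3$ for every $T$, $P_b$-almost surely.*

A posterior draw is a randomized estimator, so this contradicts Theorem 7 of Chang and Sangrey (2018). We use the following loss instead.

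**Definition 3** (Average Hellinger Distance)**.** For densities $q=(q_1,\dots,q_T)$, which may depend on all of $X$,
$$d_T^2(q)=\frac1T\sum_{t=1}^Th^2(p_t,q_t).$$

Lower bounds for $d_T$ also apply to the maximum error over the observed histories.

### 5.2 Representing the Transition Density

Call a probability measure $\mu$ on $\mathbb R^D$ *admissible* if $\mu(|x|>u)\le Mu^{-\kappa}$ for all $u>0$. For kernels, put $\mathrm{KL}_\mu(p\|q)=\int\mathrm{KL}(p(\cdot\mid x)\|q(\cdot\mid x))\,d\mu(x)$. The first sieve adds local polynomial corrections to a sampled mixture.

**Theorem 2** (Transition Density Representation)**.** *For integers $N\ge2$ and $k\ge1$ there is a set of kernels $\mathcal Q_{N,k}$, depending only on $N,k,D,L$, with $\log|\mathcal Q_{N,k}|\le CN$ and the following property. If $\kappa\le k$, then for every $G$ and every admissible $\mu$,*
$$\min_{q\in\mathcal Q_{N,k}}\mathrm{KL}_\mu(p_G\|q)\le C\Delta(N),\qquad
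\Delta(N)=\begin{cases}(\log N/N)^{\kappa/D},&\kappa<D,\\ (\log N)^2/N,&\kappa=D,\\ N^{-\frac{\kappa+D-1}{2D-1}}\log N,&\kappa>D.\end{cases}$$

The Dirichlet process requires approximations that are themselves Gaussian mixtures.

**Theorem 3** (Representation by Finite Mixtures)**.** *For every $G$, admissible $\mu$ and $m\ge2$, some $G'$ on $\Theta$ with at most $Cm$ atoms satisfies*
$$\mathrm{KL}_\mu(p_G\|p_{G'})\le C\begin{cases}m^{-2/D},&\int|x|^2d\mu\le M,\\ m^{-\kappa/D},&2<\kappa<D,\\ (\log m)/m,&2<\kappa=D,\\ m^{-\frac{\kappa+D-1}{2D-1}}\log m,&\kappa>D.\end{cases}$$

## 6 Bayesian Nonparametrics and Convergence Rates

### 6.1 Problem Setup

Given a prior $\Pi$ on $\xi$, let $q^\Pi(X)=\int q^\xi(X)\,d\Pi$, and let $\Pi[\,\cdot\mid X]$ denote posterior expectation. The one-step Bayesian forecasts $q_t^\Pi$ have cumulative risk
$$R_T=\sum_{t=1}^T\mathbb E\,\mathrm{KL}(p_t\|q^\Pi_t)=\mathbb E\log\frac{p(X)}{q^\Pi(X)} .$$
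We bound the sum of the posterior risk and the average forecast risk,
$$\mathcal R_T(\Pi)=\mathbb E\,\Pi[d_T^2(q^\xi)\mid X]+R_T/T .$$
By Markov's inequality, $\mathcal R_T(\Pi)\le C\epsilon_T^2$ implies that the posterior contracts at rate $\epsilon_T$.

**Definition 4** (Sieve Prior)**.** Let $\Xi_{N,k}$ be the set of $\xi$ whose kernels lie in $\mathcal Q_{N,k}$ and whose matrix entries are multiples of $1/(SN^{k+1})$. On the disjoint union of these sets, $\Pi^*$ gives each $\xi\in\Xi_{N,k}$ mass proportional to $(2^{N+k}|\Xi_{N,k}|)^{-2}$.

**Definition 5** (Dirichlet Process Prior)**.** Under $\Pi^{\rm DP}$, the rows of $A$ are uniform on the simplex and $q^{(s)}=p_{G_s}$ with $G_s\sim\mathrm{DP}(\alpha_0,H)$, all independently. The base measure $H$ has a Lebesgue density bounded away from zero on $\Theta$.

Neither prior depends on $T$, $\kappa$ or $M$.

### 6.2 Contraction Rates

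Two lemmas take the place of the usual tests and mixing conditions.

**Lemma 1** (Bounding the Posterior Loss)**.** *For any prior on sequences of positive conditional densities,*
$$\mathbb E\,\Pi[Td_T^2(q^\xi)\mid X]\le\tfrac12R_T+\tfrac12\mathbb E\,\mathrm{KL}(\Pi(\cdot\mid X)\|\Pi).\tag{1}$$
*If $f\ge0$ is a function of $\xi$ and of latent variables whose prior law does not involve $x_0$, then*
$$\mathbb E\,\Pi[f\mid X]\le R_T+\log\mathbb E_\Pi e^f.\tag{2}$$

For the Dirichlet process model, let $Z$ record $z_1,\dots,z_T$ and the partition of the periods by equality of $(z_t,\theta_t)$. Let $K$ be the number of blocks, and put $\bar x=\max_{0\le t\le T}\langle x_t\rangle$.

**Lemma 2** (The Cost of a Cluster)**.** *Let $\Pi=\Pi^{\rm DP}$. For every $\xi=(A,p_{G_1},\dots,p_{G_S})$ with discrete $G_s$, the joint densities of $(Z,X)$ given $x_0$ satisfy*
$$q^\xi(Z,X)\le(T\bar x)^{CK}q^\Pi(Z,X).$$

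We can now state the main result. Define
$$\epsilon_T^2=\begin{cases}\left(\dfrac{\log T}{T}\right)^{\frac{\kappa}{\kappa+D}},&0<\kappa<D,\\[2ex] \dfrac{\log T}{\sqrt T},&\kappa=D,\\[2ex] \dfrac{(T\log T)^{\frac{2D-1}{\kappa+3D-2}}}{T},&\kappa>D.\end{cases}$$

**Theorem 4** (Contraction Rate of the Transition Density)**.** *Let $\kappa>0$.*

*(a) For every $M$ and $T\ge2$, $\ \sup_{\mathcal P(\kappa,M)}\mathcal R_T(\Pi^*)\le C\epsilon_T^2$.*

*(b) There is $M_0=M_0(D,L,\kappa)$ such that, for $M\ge M_0$ and all large $T$,*
$$\inf_{\hat q}\sup_{\mathcal P(\kappa,M)}\mathbb E\,d_T^2(\hat q)\ge c\,\epsilon_T^2 .$$
*The infimum is over all possibly randomized estimators. The bound persists on the stationary, uniformly ergodic processes whose $\theta_t$ are i.i.d. with finite support.*

Since $\mathrm{KL}\ge2h^2$, the rate $\epsilon_T^2$ is also minimax for forecasting under average Kullback–Leibler loss.

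**Theorem 5** (Contraction Rate under the Dirichlet Process)**.** *Uniformly over $\mathcal P(\kappa,M)$,*
$$\mathcal R_T(\Pi^{\rm DP})\le C\begin{cases}\epsilon_T^2,&2<\kappa\le D,\\ T^{-\frac{\kappa+D-1}{\kappa+3D-2}}\log T,&\kappa>D.\end{cases}$$
*If only $\sup_t\mathbb E|x_t|^2\le M$ is assumed, then $\mathcal R_T(\Pi^{\rm DP})\le C(\log T/T)^{2/(D+2)}$.*

Letting $\kappa\downarrow2$ in Theorem 4(b) shows that no exponent above $2/(D+2)$ holds for all variance bounds $M$.

The marginal density, the subject of Theorem 8 of Chang and Sangrey (2018), has a different exponent. For $\rho<1$, let $\mathcal P_\rho(\kappa,M)$ contain the stationary members of $\mathcal P(\kappa,M)$ for which, from every starting point, the law of $(x_n,z_n)$ is within $M\rho^n$ of the stationary law in total variation. Let $f$ be the density of $x_t$.

**Theorem 6** (Rate for the Marginal Density)**.** *For all large $T$,*
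$$(\log T)^{-C}\,T^{-\frac{\kappa}{\kappa+D-1}}\le\inf_{\hat f}\sup_{\mathcal P_\rho(\kappa,M)}\mathbb E\,h^2(f,\hat f)\le(\log T)^{C}\,T^{-\frac{\kappa}{\kappa+D-1}} .$$
*The left inequality requires $M\ge M_1$ and $\rho\ge\rho_1$, where $M_1$ and $\rho_1<1$ depend only on $D,L,\kappa$.*

## 7 Conclusion

The difficulty of learning a mixture of Gaussian vector autoregressions is set by the tail index relative to the number of series. We have found the exact rate for the transition density, which changes form at $\kappa=D$, and a posterior that attains it adaptively. Two logarithmic gaps remain: one for the Dirichlet process when $\kappa>D$, and one for the marginal density. The sieve prior is a theoretical construction, and we make no computational claim for it.

## Appendix A Measure Concentration

We use two laws on $D\times D$ matrices. The first, $\nu$, is uniform on the Frobenius unit ball. The second, $\upsilon$, is the law of $\varrho O$, where $O$ is Haar orthogonal and $\varrho^D$ is independent and uniform on $[0,1]$. Under $\upsilon$, the vector $Bx$ is uniform on the ball of radius $|x|$.

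### A.1 Rounding under Linear Constraints

**Lemma 3.** *Let $G$ have finite support, and attach a nonzero Hilbert space vector $\psi_\theta$ to each atom. Given $n-1$ real functions, some probability measure $G'$ on at most $3n$ of the atoms gives them the same integrals as $G$ and satisfies*
$$\Big\|\int\psi\,d(G'-G)\Big\|^2\le\frac2n\int\|\psi\|^2dG .$$

*Proof.* Split atoms until all weights satisfy $w_i\le1/n$. Call $i$ free if $0<w_i<1/n$, and suppose that $f\ge2n$ indices are free. The directions $u$ on the free indices that preserve the integrals and the total mass form a space of dimension at least $f/2$. The Gram matrix of the free vectors $\psi_i/\|\psi_i\|$ has trace $f$. Hence some such $u\ne0$ has $\|\sum u_i\psi_i\|^2\le2\sum u_i^2\|\psi_i\|^2$.

Move $w$ along $u$ to one of the two points where the line leaves the box $0\le w_i\le1/n$, with probabilities that give the step mean zero. At least one index stops being free. Repeat until fewer than $2n$ are free. The final vector $w'$ has at most $3n$ positive entries. By orthogonality of martingale increments,
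$$\mathbb E\Big\|\sum(w_i'-w_i)\psi_i\Big\|^2\le2\sum\mathrm{Var}(w'_i)\|\psi_i\|^2\le\frac2n\sum w_i\|\psi_i\|^2.\qquad\square$$

### A.2 Tails of a Nearly Critical Recursion

**Lemma 4.** *Let $x_t=B_tx_{t-1}+e_t$ with i.i.d. matrices independent of the noise. Suppose $\|B\|_{\rm op}\le L$, $\Pr(B=0)\ge w>0$, and $1-2\eta\le\mathbb E|Bv|^\kappa\le1$ for all unit vectors $v$. From every start, the law of $x_t$ is within $(1-w)^t$ of a stationary law $\mu$. With constants depending only on $D,L,\kappa,w$,*
$$\mu(|x|>u)\le M_0u^{-\kappa}\ \text{ for all }u>0,\qquad \mu(|x|>u)\ge cu^{-\kappa}\ \text{ if }u\ge C\text{ and }\eta\log u\le c .$$

*Proof.* Two copies with the same innovations coincide from the first zero matrix on, which gives the first claim. Let $s=(\kappa-1)_+$. If $s>0$, Hölder's inequality gives $\mathbb E|Bv|^s\le(1-w)^{1-s/\kappa}<1$. Thus $\mathbb E[|x_1|^s\mid x_0]\le(1-c)|x_0|^s+C$, and so $\int\langle x\rangle^sd\mu\le C$.

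Put $f(x)=\min(|x|,u)^\kappa$ and $g(x)=\mathbb E[f(x_1)\mid x_0=x]-f(x)$, so that $\int g\,d\mu=0$. We have $g\le C\langle x\rangle^s$ on $|x|\le u$ and $g\le C-wu^\kappa$ elsewhere. This gives the upper bound.

The function $|x|^\kappa$ is subharmonic because $D\ge2$. Hence $\mathbb E|Bx+e|^\kappa\ge\mathbb E|Bx|^\kappa+w\,\mathbb E|e|^\kappa$. For $|x|\le u/(2L)$, truncation at $u$ removes at most $\mathbb E[(2|e|)^\kappa;|e|>u/2]$. For large $u$ we therefore have $g\ge c-2\eta|x|^\kappa$ on this ball, while $g\ge-u^\kappa$ everywhere. Integrating and using the upper bound gives $u^\kappa\mu(|x|>u/(2L))\ge c/2-C\eta\log u$. $\square$

### A.3 Separation of Random Mixtures

Let $\mu_r$ be the uniform law on $\{r<|x|\le2r\}$ convolved with $N(0,I)$. Given $v_1,\dots,v_n\in\mathbb R^D$, norms and inner products of functions of $(l,y)$ refer to the measure $n^{-1}\sum_l\delta_l\otimes dy$. With $\phi$ the standard normal density and $\omega=(B_1,\dots,B_m)$, put
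$$\psi_B(l,y)=(4\pi)^{D/4}\phi(y-Bv_l),\qquad\bar\psi=\int\psi_B\,d\nu,\qquad F_\omega=\sum_{i=1}^m(\psi_{B_i}-\bar\psi).$$

**Lemma 5.** *There is $c_0\in(0,1)$ such that the following holds for large $r$. Suppose*
$$n\ge r^{D-1},\qquad r^D\le m\le c_0r^{2D-1}/\log r.\tag{3}$$
*If $v\sim\mu_r^{\otimes n}$ and $\omega\sim\nu^{\otimes m}$ are independent, then with probability at least $0.9$:*

1. $\|F_\omega\|_2^2\ge3m/4$;
2. $\|F_\omega\|_4^4\le Cm^2r^{-D}$;
3. $\nu^{\otimes m}\{\tilde\omega:\langle F_{\tilde\omega},F_\omega\rangle\ge m/2\}\le r^{-m/8}$.

*Proof.* We have $\langle\psi_B,\psi_{B'}\rangle=\Gamma(B-B')$, where $\Gamma(W)=n^{-1}\sum_le^{-|Wv_l|^2/4}\in[0,1]$. Let $W$ be a standard Gaussian matrix. Then
$$\mathbb E_W\exp\Big(-\tfrac14\sum_{l\le j}|Wv_l|^2\Big)=\det\Big(I+\tfrac12\sum_{l\le j}v_lv_l'\Big)^{-D/2}.$$
Let $d_l$ be the distance from $v_l$ to the line spanned by $v_1$. For each $l\le j$, the determinant is at least $(1+|v_1|^2/2)(1+d_l^2/2)$.

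Projections of $\mu_r$ onto hyperplanes have density at most $Cr^{1-D}$, so $\Pr(d_2\le u\mid v_1)\le C(u/r)^{D-1}$. Integrating, and using $2D-2\ge D$,
$$\mathbb E[(1+d_2)^{-D}\mid v_1]\le Cr^{1-D},\qquad\mathbb E[(1+\max(d_2,d_3))^{-D}\mid v_1]\le Cr^{-D}\log r .$$
Also $\mathbb E\langle v_1\rangle^{-D}\le Cr^{-D}$. Separating repeated indices gives
$$\mathbb E\Gamma(W)^2\le C\Big(r^{1-2D}+\frac{r^{-D}}n\Big),\qquad\mathbb E\Gamma(W)^3\le C\Big(r^{-2D}\log r+\frac{r^{1-2D}}n+\frac{r^{-D}}{n^2}\Big).$$
Let $\gamma=\frac12\log r$ and $V=\mathbb E_W[\Gamma^2e^{\gamma\Gamma}]$. Since $e^{\gamma\Gamma}\le1+\gamma e^\gamma\Gamma$, we get $\mathbb EV\le Cr^{1-2D}$. Fix $v$ in an event of probability $0.99$ on which $V\le Cr^{1-2D}$.

For fixed $B$ in the unit ball and $B'\sim\nu$, the density of $B-B'$ is at most $C$ times that of $W$. Hence $\sigma:=\sup_B\langle\psi_B,\bar\psi\rangle\le C\sqrt V$. The centered kernel $\Gamma_0(B,B')=\langle\psi_B-\bar\psi,\psi_{B'}-\bar\psi\rangle$ has mean zero in each argument and satisfies $|\Gamma_0|\le\Gamma(B-B')+2\sigma$. Using $e^u\le e+u^2e^u$ and $\gamma^2V\le1$, we obtain
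$$\sup_B\mathbb E_{B'}\big[\Gamma_0^2e^{\gamma|\Gamma_0|}\big]\le Cr^{1-2D}.\tag{4}$$

For item 1, write $\|F_\omega\|_2^2=\sum_{i,j}\Gamma_0(B_i,B_j)$. Each diagonal term is at least $1-2\sigma$. By (4), the off-diagonal sum has second moment at most $Cm^2r^{1-2D}$. So item 1 fails with probability $o(1)$.

For item 2, the function $\int\psi_B^2\,d\nu$ is at most $C\langle v_l\rangle^{-D}$ and integrates to one in $y$. The fourth moment formula for independent sums gives $\mathbb E\|F_\omega\|_4^4\le C(m+m^2r^{-D})$, where we average over $v$ as well. Now use $m\ge r^D$ and Markov's inequality, with failure probability $0.01$.

For item 3, let $\Lambda=\int\exp(\gamma\sum_i\Gamma_0(B,B_i))\,d\nu(B)$. By (4) and (3), $\mathbb E_\omega\Lambda\le\exp(Cm\gamma^2r^{1-2D})\le e^{\gamma/8}$ if $c_0$ is small. Thus $\Lambda\le e^{\gamma/4}$ with probability $1-o(1)$. Chernoff's inequality then bounds the measure in item 3 by $(e^{-\gamma/2}\Lambda)^m\le r^{-m/8}$. $\square$

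## Appendix B Representation Theory

### B.1 The Supremum Distance

*Proof of Proposition 1.* The zero matrix gives uniform ergodicity, and $b<1$ gives all moments. For $b\ne b'$, the squared Hellinger distance between the two kernels tends to $1/2$ as $|x|\to\infty$. Since $2/3<1/\sqrt2$, the events $E_b$ that $\hat q^T$ is at distance less than $1/3$ from the kernel of $P_b$ are disjoint. Only countably many of them have positive $P_{1/2}$-probability. The laws of $X$ under all the $P_b$ are equivalent, so $P_b(E_b)=0$ for all but countably many $b$. Take the union of the exceptional sets over $T$. $\square$

### B.2 Local Expansions

Let $\Phi=\sup_\theta\phi_\theta$. Gaussian tails give
$$\sup_\theta\Big\{(1+|y-a-Bx|^2)\phi_\theta+\langle x\rangle^{-1}|\nabla_\theta\phi_\theta|\Big\}\le Ce^{-c(|y|-L\langle x\rangle)_+^2}.\tag{5}$$
The integral of the right side over $y$ is at most $C\langle x\rangle^D$. If $\theta_0,\dots,\theta_m$ are i.i.d. from $G$, exchangeability gives, pointwise,
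$$\mathbb E\frac{p_G}{\Phi+\sum_{i=1}^m\phi_{\theta_i}}\le\mathbb E\frac{\phi_{\theta_0}}{\sum_{i=0}^m\phi_{\theta_i}}=\frac1{m+1}.\tag{6}$$

For $v_0\in\mathbb R^d$ and $\zeta\in\mathbb C^{d+1}$, put $v(\zeta)=(1+\zeta_0/10)v_0+(\zeta_1,\dots,\zeta_d)$. A *cell* is the image of $[-\frac12,\frac12]^{d+1}$ under such a map. On each cell we fix a measurable choice of coordinates $\zeta$ in this cube.

**Lemma 6.** *The ball of radius $R\ge1$ in $\mathbb R^d$, $d\ge2$, is covered by $CR^{d-1}$ cells. On any cell in $(x,y)$-space, $\phi_\theta=\sum_\alpha c_\alpha(\theta)\zeta^\alpha$, where $c_\alpha(\theta)^2\le C\inf_{\rm cell}\phi_\theta$ for every multi-index $\alpha$.*

*Proof.* Cells whose points $v_0$ form a $\frac14$-net of the sphere of radius $1.05^i$ cover the shell between radii $1.05^i$ and $1.05^{i+1}$. Sum the sizes of these nets and add $C$ cells for the unit ball.

Let $v_0=(x_0,y_0)$ and $g=\Sigma^{-1/2}(y_0-Bx_0)$. On the unit polydisc, the standardized residual is $sg+O(1)$, where $s=1+\zeta_0/10$ and $\mathrm{Re}\,s^2\ge0.8$. Hence $|\phi_\theta|^2\le Ce^{-0.8|g|^2+C|g|}$ there. On the cell, $s\le1.05$, so $\phi_\theta\ge ce^{-0.56|g|^2-C|g|}$. Cauchy's estimates finish the proof. $\square$

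Given $r\ge1$ and $k\ge\kappa$, let $J=\lfloor\frac12\log_2r\rfloor$. For $0\le j\le J$, put $r_j=2^{-j}r$ and $\eta_j=2^{-2kj}$. Let $X_j=\{r_{j+1}<|x|\le r_j\}$ for $j<J$, let $X_J=\{|x|\le r_J\}$, and let $U_j=X_j\times\{|y|\le4Lr_j\}$. Note that $\sqrt r\le r_J\le2\sqrt r$. For admissible $\mu$, the tail bound and (5) give
$$\sum_j\mu(X_j)\eta_j\le Cr^{-\kappa},\qquad\sup_{x\in X_j}\int_{|y|>4Lr_j}\Phi\,dy\le Ce^{-cr}.\tag{7}$$

Partition $U_j$ into at most $Cr_j^{2D-1}$ *pieces*, each inside one cell. Choose $1\le\ell_j\le C(j+1)$ with $\sum_{|\alpha|\ge\ell_j}2^{-|\alpha|}\le\eta_j$. On pieces of $U_j$, call the coefficients with $|\alpha|<\ell_j$ *retained*. Their number, even with weight $j+1$ on $U_j$, is at most
$$C\sum_jr_j^{2D-1}(j+1)^{2D+2}\le Cr^{2D-1}.\tag{8}$$

### B.3 Representing the Transition Density

*Proof of Theorem 2.* Put $m=\lceil N/\log N\rceil$, $r=N^{1/(2D-1)}$, $p=p_G$ and $\lambda=\langle x\rangle^D/m$. We construct a random positive function $q^*$ and set $q=q^*/\int q^*dy$.

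**Part 1: Sampled atoms.** Partition $\Theta$ into at most $N^C$ sets of diameter at most $\delta$. Let $\phi_\theta^+$ be the supremum of $\phi_{\theta'}$ over the set containing $\theta$. By (5), we can take $\delta\le m^{-2}$ so small that $\phi^+_\theta-\phi_\theta\le\eta_J/m$ for $|x|\le r$. Also by (5), $\int\phi_\theta^+dy\le1+C\delta\langle x\rangle^{D+1}\le1+C\lambda^2$ for all $x$.

Draw $\theta_1,\dots,\theta_m$ independently from $G$, and let $\hat p=m^{-1}\sum\phi^+_{\theta_i}$. For $|x|>r$, set $q^*=\hat p+\Phi/m$. By (6) and Jensen's inequality, $\mathbb E\int p\log(p/q^*)\,dy\le0$. The normalizing constant is at most $1+C\lambda+C\lambda^2$. So this region contributes to $\mathbb E\,\mathrm{KL}_\mu(p\|q)$ at most
$$C\int_{|x|>r}\log(1+\lambda)\,d\mu\le\frac{Cr^{D-\kappa}}m+C\int_r^\infty\frac{u^{D-1-\kappa}}{m+u^D}\,du\le C\Delta(N).\tag{9}$$
For $\kappa\le D$, the last step uses $r^D\le Cm$.

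**Part 2: Corrections.** Fix a piece of $U_j$, write $\eta=\eta_j$, and take infima over the piece. Put
$$\bar\tau=\frac{\sqrt{1+m\inf p}}m,\qquad\tau=\frac{\sqrt{1+m\inf\hat p}}m,\qquad b_\alpha=\int c_\alpha\,dG-\frac1m\sum_ic_\alpha(\theta_i).$$
Lemma 6 gives $\mathbb Eb_\alpha^2\le C\inf p/m\le C\bar\tau^2$. By Minkowski's inequality,
$$W=2+\frac1{\bar\tau}\sum_\alpha2^{-|\alpha|}|b_\alpha|+\frac1{\eta\bar\tau}\sum_{|\alpha|\ge\ell_j}2^{-|\alpha|}|b_\alpha|$$
satisfies $\mathbb EW^2\le C$. Since $\eta_J/m\le\eta\bar\tau$, on the piece we have
$$|p-\hat p|\le W\bar\tau,\qquad\Big|p-\hat p-\sum_{|\alpha|<\ell_j}b_\alpha\zeta^\alpha\Big|\le\eta W\bar\tau .$$
The first inequality gives $|(m\tau)^2-(m\bar\tau)^2|\le Wm\bar\tau$, so $|m\tau-m\bar\tau|\le W$. Both $m\tau$ and $m\bar\tau$ are at least one. Hence $1/(2W)\le\tau/\bar\tau\le2W$.

Round each retained $b_\alpha$ to a multiple of $\eta\tau$. This changes the polynomial by at most $C\eta\tau$. Then raise its constant term by the least nonnegative multiple of $\eta\tau$ that makes $\hat p$ plus the polynomial dominate $p$ on the piece. The result is
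$$q^*=\hat p+\eta\tau\sum_{|\alpha|<\ell_j}i_\alpha\zeta^\alpha,\qquad i_\alpha\in\mathbb Z,\qquad0\le q^*-p\le C\eta W\bar\tau .$$
The integers satisfy $|i_\alpha|\le CW^2(1+|b_\alpha|/\bar\tau)/\eta$, so
$$\mathbb E\log(2+|i_\alpha|)\le C(j+1).\tag{10}$$
For $x\in X_j$ and $|y|>4Lr_j$, set $q^*=\Phi$.

**Part 3: Error for $|x|\le r$.** Here $q^*\ge p$. The inequality $\log u\le u-1$ gives
$$\mathrm{KL}(p\|q)\le\int\Big(p\log\frac p{q^*}-p+q^*\Big)dy\le\int\min\Big\{q^*-p,\frac{(q^*-p)^2}p\Big\}dy .$$
On a piece with $m\inf p\ge1$, the second entry is at most $C\eta^2W^2/m$. On any other piece, the first is at most $C\eta W/m$. The $y$-sections of $U_j$ have volume at most $Cr^D$. By (7), the expected contribution of $|x|\le r$ is at most $Cr^{D-\kappa}/m+Ce^{-cr}\le C\Delta(N)$.

**Part 4: Counting.** By (8) and (10), the sum of $\log(2+|i_\alpha|)$ over all pieces has expectation at most $C_1N$, where $C_1$ depends only on $k,D,L$. By Markov's inequality, (9) and Part 3, some realization has this sum at most $3C_1N$ and $\mathrm{KL}_\mu(p\|q)\le C\Delta(N)$.

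The function $q^*$ is determined by the integers and by the $m$ selected subsets of $\Theta$, since the latter determine $\hat p$ and every $\tau$. Let $\mathcal Q_{N,k}$ contain the normalizations of all positive functions of this form whose integers obey the bound $3C_1N$. There are at most $N^{Cm}\le e^{CN}$ choices of subsets. There are at most $CN$ integers, and $\sum_{i\in\mathbb Z}(2+|i|)^{-2}\le2$, so they can be chosen in at most $2^{CN}e^{6C_1N}$ ways. $\square$

### B.4 Representation by Finite Mixtures

*Proof of Theorem 3.* Again put $\lambda=\langle x\rangle^D/m$.

**Part 1: The first three cases.** Let $\theta_0,\dots,\theta_m$ be i.i.d. from $G$, and let $G'$ be the empirical law of $\theta_1,\dots,\theta_m$. We show that, for each $x$,
$$\mathbb E\,\mathrm{KL}(p_G(\cdot\mid x)\|p_{G'}(\cdot\mid x))\le C\min(\lambda,\lambda^{2/D}).\tag{11}$$
Integrating against $\mu$, split at $\lambda=1$, then gives the three bounds.

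Write $\phi_i=\phi_{\theta_i}$ and $f_{-i}=\sum_{l\ne i}\phi_l$. By (6), Jensen's inequality and exchangeability, the left side of (11) is at most
$$\mathbb E\int p_G\log\Big(1+\frac\Phi{f_{-0}}\Big)dy=\frac1{m+1}\,\mathbb E\int\sum_{i=0}^m\phi_i\log\Big(1+\frac\Phi{f_{-i}}\Big)dy.\tag{12}$$
Let $y_i=a_i+B_ix$ and $d_i=\min_{l\ne i}|y_i-y_l|$. The open balls of radius $d_i/2$ about the $y_i$ are disjoint, so $\sum d_i^D\le C\langle x\rangle^D$. Moreover,
$$\log(1+\Phi/f_{-i})\le C(1+|y-y_i|^2+d_i^2).$$
Since $D\ge2$, Jensen's inequality bounds (12) by $C(1+\lambda^{2/D})$. This proves (11) for $\lambda\ge1$.

For $\lambda<1$, select at each $y$ one index that maximizes $\phi_i(y)$. Every other index has $f_{-i}\ge\frac12\sum_l\phi_l$, so those terms add up to at most $2\Phi$. Since $d_i^2\le1+d_i^D$, the selected term is at most
$$C\max_i\phi_i(1+|y-y_i|^2)+C\sum_i\phi_id_i^D.$$
By (5), the whole integral is at most $C\langle x\rangle^D$. This proves (11).

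**Part 2: A Hellinger bound for $\kappa>D$.** Use Appendix B.2 with $r=m^{1/(2D-1)}$ and $k=\lceil\kappa\rceil$, and put $\delta=r^{D-\kappa}/m$. We find $G'$ with at most $Cm$ atoms and $\int h^2(p_G,p_{G'})\,d\mu\le C\delta$. By weak approximation and the triangle inequality, we may assume for this step that $G$ has finite support.

On each piece, let $\psi_\theta$ be $\phi_\theta$ minus its retained Taylor terms. Off the $U_j$, let $\psi_\theta=\phi_\theta$. Lemma 6 and Minkowski's inequality give $\int\psi_\theta^2\,dG\le C\eta_j^2p_G$ on $U_j$. Elsewhere, $\int\psi_\theta^2\,dG\le\Phi p_G$. In the Hilbert space $L^2(d\mu\,dy/p_G)$, (5) and (7) therefore give $\int\|\psi_\theta\|^2dG\le Cr^{D-\kappa}$.

Apply Lemma 3 with $n\asymp m$, matching all retained coefficients, as (8) permits. Then $p_{G'}-p_G=\int\psi\,d(G'-G)$. The claim follows from $2h^2(p,q)\le\int(p-q)^2/p$.

**Part 3: From Hellinger to Kullback–Leibler.** Draw $B_1,\dots,B_m$ independently from $\upsilon$, and put
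$$G''=(1-m^{-\kappa})G'+m^{-\kappa-1}\sum_i\delta_{(0,LB_i,I)} .$$
Since $m^{-\kappa}\le\delta$, the Hellinger bound persists. For any densities and $t\ge1$, splitting at $p=4q$ shows that
$$\mathrm{KL}(p\|q)\le18t\,h^2(p,q)+\int p\,(\log(p/q)-t)_+ .\tag{13}$$

Draw $\theta\sim G$ and $y\sim\phi_\theta(\cdot\mid x)$, and let $d=\min_i|LB_ix-Bx|$. Then
$$\log(p_G/p_{G''})\le(\kappa+1)\log m+C(1+|y-a-Bx|^2+d^2),$$
and $\Pr(d>u)\le\exp(-cu^D/\lambda)$. If $\lambda\le1$, the random term has a uniformly exponential tail. With $t=C\log m$, the last term in (13) then has expectation at most $m^{-\kappa}$. If $\lambda>1$, its expectation is at most $C\lambda$, and $\int_{\lambda>1}\lambda\,d\mu\le Cm^{-\kappa/D}\le C\delta$. Thus some realization has $\mathrm{KL}_\mu(p_G\|p_{G''})\le C\delta\log m$. $\square$

## Appendix C Contraction Rates

### C.1 Bounding the Posterior

*Proof of Lemma 1.* Let $\ell_\xi=q^\xi(X)/p(X)$ and $\mathcal K=\mathrm{KL}(\Pi(\cdot\mid X)\|\Pi)$. Successive conditioning and $(1-h^2)e^{h^2}\le1$ give $\mathbb E[\ell_\xi^{1/2}e^{Td_T^2}]\le1$ for each $\xi$. The Donsker–Varadhan inequality gives
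$$\Pi[Td_T^2+\tfrac12\log\ell_\xi\mid X]\le\mathcal K+\log\int\ell_\xi^{1/2}e^{Td_T^2}\,d\Pi .$$
Bayes' rule gives $\Pi[\log\ell_\xi\mid X]=\mathcal K+\log(q^\Pi(X)/p(X))$. Substitute, take expectations and use Jensen's inequality to get (1).

For (2), draw $X$ from the true law and the unobserved variables from their posterior. This joint law has divergence $R_T$ from the Bayesian joint law with the same distribution of $x_0$. Apply the Donsker–Varadhan inequality to $f$. $\square$

*Proof of Lemma 2.* We compare three factors of the two densities.

*Regimes.* Suppose a row of $A$ is used $n$ times, with counts $n_1,\dots,n_S$. Its likelihood is at most $\prod n_s!/n!$, and its prior average is $(S-1)!\prod n_s!/(n+S-1)!$. The ratio is at most $T^C$.

*Partitions.* Suppose a regime contains $n\ge1$ periods in $j$ blocks of sizes $n_b$. By exchangeability, this partition has probability at most $j!\prod n_b!/n!$ under any $G_s$. Its prior probability is
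$$\frac{\alpha_0^j\prod(n_b-1)!}{\alpha_0(\alpha_0+1)\cdots(\alpha_0+n-1)},$$
and the block parameters are then i.i.d. from $H$ (Antoniak 1974). The ratio is at most $T^{Cj}$.

*Observations.* Let $\ell_b(\theta)=\prod_{t\in b}\phi_\theta(x_t\mid x_{t-1})$. Given $Z$, the density of $X$ is at most $\prod_b\sup\ell_b$ under $\xi$, and it equals $\prod_b\int\ell_b\,dH$ under the prior. The function $\log\ell_b$ is $CT\bar x^2$-Lipschitz on the convex body $\Theta$. Integrating over a ball of radius $1/(T\bar x^2)$ about its maximizer gives $\sup\ell_b\le(T\bar x)^C\int\ell_b\,dH$. $\square$

### C.2 Upper Bounds for the Transition Density

Let $\mu$ be the average of the laws of $x_0,\dots,x_{T-1}$. It is admissible. Revealing the regimes can only increase divergence. For $\xi=(A',q^{(1)},\dots,q^{(S)})$, the chain rule therefore gives
$$\mathbb E\log\frac{p(X)}{q^\xi(X)}\le\log S+T\max_s\mathrm{KL}(A(s,\cdot)\|A'(s,\cdot))+T\sum_s\mathrm{KL}_\mu(p_{G_s}\|q^{(s)}).\tag{14}$$
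From now on let $k=\lceil\kappa\rceil$ and $N=\max(2,\lceil T\epsilon_T^2\rceil)$. Substitution shows that $\Delta(N)\asymp\epsilon_T^2\asymp N/T$ in all three cases.

*Proof of Theorem 4(a).* Some matrix allowed in $\Xi_{N,k}$ satisfies $A'\ge(1-N^{-k-1})A$ entrywise. Its row divergences are at most $2N^{-k-1}\le C\Delta(N)$. Choose the kernels by Theorem 2. The resulting $\xi$ has $\log(1/\Pi^*(\xi))\le CN$, so (14) gives $R_T\le CN$.

By construction, $\sum_\xi\Pi^*(\xi)^{1/2}<\infty$. Applying (2) with $f=\frac12\log(1/\Pi^*(\xi))$ gives
$$\mathbb E\,\mathrm{KL}(\Pi^*(\cdot\mid X)\|\Pi^*)\le2\,\mathbb E\,\Pi^*[f\mid X]\le2R_T+C .$$
Now use (1). $\square$

*Proof of Theorem 5.* Write $\Pi=\Pi^{\rm DP}$. Take $m$ of order $(T/\log T)^{D/(\kappa+D)}$, $\sqrt T$ or $T^{(2D-1)/(\kappa+3D-2)}$ according as $\kappa<D$, $\kappa=D$ or $\kappa>D$. Under the variance assumption, the tail bound holds with $\kappa=2$, and we use the first choice.

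A union bound gives $\mathbb E\log_+(\bar x/T^{2/\kappa})\le C/T$. Let $\xi=(A,p_{G_1'},\dots,p_{G_S'})$, where each $G'_s$ has at most $Cm$ atoms. Then $K\le Cm$ under $\xi$. Summing Lemma 2 over $Z$ and using (14),
$$R_T\le Cm\log T+T\sum_s\mathrm{KL}_\mu(p_{G_s}\|p_{G'_s}).$$
By Theorem 3, both terms are at most $CT$ times the asserted rate.

Given $(Z,X)$, the posterior of $\xi$ has density at most $(T\bar x)^{CK}$ with respect to the prior, by Lemma 2. Convexity of the divergence and $K\le T$ give
$$\mathbb E\,\mathrm{KL}(\Pi(\cdot\mid X)\|\Pi)\le C\log T\cdot\mathbb E\,\Pi[K\mid X]+C .$$
Under the prior, the $i$th visit to a regime opens a new block with probability $\alpha_0/(\alpha_0+i-1)$, independently given the regimes. Hence $\log\mathbb E_\Pi m^K\le Cm\log T$. Apply (2) with $f=K\log m$, and note that $\log m\asymp\log T$. The last display is then at most $C(R_T+m\log T)$, and (1) finishes the proof. $\square$

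### C.3 The Lower Bound for the Transition Density

*Proof of Theorem 4(b).* We use i.i.d. parameters with $a=0$ and $\Sigma=I$, and we identify $\theta$ with $B$. Taking all $G_s$ equal and i.i.d. regimes embeds these processes in the model for any $S$.

**Part 1: A prior on processes.** Let $m=\lceil C_*N/\log N\rceil$, where $C_*$ is chosen below. Put $\eta=(\log m)^{-2}$ and $w=(1-L^{-\kappa})/4$. The numbers $c_\nu=\int|Bv|^\kappa d\nu$ and $c_\upsilon=\int|Bv|^\kappa d\upsilon$ lie in $[0,1]$ and do not depend on the unit vector $v$.

Draw $\omega\sim\nu^{\otimes m}$. Call it *regular* if $|m^{-1}\sum|B_iv|^\kappa-c_\nu|\le\eta/2$ for all unit $v$. Hoeffding's inequality on a $1/m$-net of the sphere, with the uniform Hölder continuity of $v\mapsto|Bv|^\kappa$, shows that $\omega$ is regular with probability $1-o(1)$. Let $\nu_\omega$ be the empirical law of $\omega$ if it is regular, and $\nu$ otherwise. Define
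$$G_\omega=w\nu_\omega+w\upsilon+w_1\delta_{LI}+(1-2w-w_1)\delta_0,\qquad w_1=L^{-\kappa}(1-\eta-wc_\nu-wc_\upsilon).$$
The zero matrix has mass at least $w$, and $1-2\eta\le\int|Bv|^\kappa dG_\omega\le1-\eta/2$. By Lemma 4, every resulting stationary process is uniformly ergodic and lies in $\mathcal P(\kappa,M_0)$.

**Part 2: Design points independent of $\omega$.** Let $r\le m$ be a large power of two. Call period $t$ *$r$-marked* if $B_t$ came from the component $\upsilon$, $|x_{t-1}|\ge2r$, and $r<|B_tx_{t-1}|\le2r$. Different values of $r$ mark disjoint sets of periods. Given $\omega$, the past and the event that $t$ is marked, $x_t$ has law $\mu_r$.

By Lemma 4, the stationary mass of $\{2r\le|x|\le Cr\}$ is at least $cr^{-\kappa}$. So a period is marked with probability $\pi_r\ge cr^{-\kappa}$. Given $\omega$, marks $j\ge1$ periods apart have covariance at most $\pi_r(1-w)^{j-1}$. Put $n=\lfloor c'Tr^{-\kappa}\rfloor$ with $c'$ small. By Chebyshev's inequality, at least $n$ of the periods $1,\dots,T-1$ are marked with probability at least $1-C/n$.

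Let $v_1,\dots,v_n$ be the values of $x_t$ at the first $n$ such periods. If there are too few, complete the list with auxiliary draws from $\mu_r$. By successive conditioning, $v\sim\mu_r^{\otimes n}$ independently of $\omega$.

**Part 3: Information.** Let $Y$ consist of $X$, the component used in each period, the matrices not drawn from $\nu_\omega$, and the auxiliary draws. The marks and $v$ are functions of $Y$.

Define a reference law for $Y$ as follows. Give $x_0$ a density proportional to $\langle x\rangle^{-D-1}$. Pick $q$ uniformly from $\mathcal Q_{N,k}$, and use it in place of $p_{\nu_\omega}$ in all periods that use that component. The stationary densities are uniformly bounded and admissible, so $x_0$ contributes at most $C$ to the divergence. Mutual information is at most the largest divergence to a fixed reference law. Theorem 2 thus gives
$$\mathrm I(\omega;Y)\le C+CN+CT\Delta(N)\le CN,\tag{15}$$
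with a constant that does not depend on $C_*$.

**Part 4: Separation.** Given $Y$, draw $\omega'$ from the posterior of $\omega$, independently of $\omega$ and of the estimator's randomization. Then $(\omega',Y)$ has the same law as $(\omega,Y)$. By the triangle inequality, every estimator has Bayes risk at least
$$\frac1{4T}\,\mathbb E\sum_{t=0}^{T-1}h^2\big(p_{G_\omega}(\cdot\mid x_t),p_{G_{\omega'}}(\cdot\mid x_t)\big).\tag{16}$$

Suppose $r$ satisfies (3). Lemma 5 applies to both $(v,\omega)$ and $(v,\omega')$. Let $E$ be the event that item 3 holds for $\omega'$ and $\langle F_\omega,F_{\omega'}\rangle\ge m/2$. If $\omega$ were independent of $(Y,\omega')$, then $E$ would have probability at most $r^{-m/8}$. Since $\mathrm I(\omega;Y,\omega')=\mathrm I(\omega;Y)$, data processing and (15) give
$$\Pr(E)\le\frac{8(CN+\log2)}{m\log r}.$$
By (3), $\log r\ge(\log m)/(2D-1)$. Fix $C_*$ so large that $\Pr(E)\le0.1$ for large $T$.

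With probability at least $1/2$, all of the following hold: there are $n$ marked periods, $\omega$ and $\omega'$ are regular and satisfy items 1–3, and $E$ fails. Then $F=F_\omega-F_{\omega'}$ has $\|F\|_2^2\ge m/2$. Hölder's inequality gives
$$\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge c\sqrt{mr^D}.$$
At the points $v_l$, the two kernels differ by $(4\pi)^{-D/4}wF/m$. Since $\|p-q\|_1^2\le8h^2(p,q)$, their average squared Hellinger distance over these points is at least $cr^D/m$. The $r$-marked periods therefore contribute at least $cr^{D-\kappa}/m$ to (16).

**Part 5: Choice of scales.**

- If $\kappa<D$, take the largest dyadic $r\le m^{1/D}$. It contributes $cm^{-\kappa/D}$.
- If $\kappa=D$, take all dyadic $r$ that satisfy the second condition in (3). There are at least $c\log m$ of them, and each contributes $c/m$.
- If $\kappa>D$, take the smallest dyadic $r$ that satisfies that condition. Then $r\asymp N^{1/(2D-1)}$.

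In each case $r^{\kappa+D-1}=o(T)$, so $n\ge r^{D-1}$ as required. The total is at least $c\Delta(N)\asymp\epsilon_T^2$.

**Part 6: Finite support.** Fix $T$, the estimator, and an $\omega$ at which its risk is at least $c\epsilon_T^2$. Discretize $G_\omega$ ever more finely, keeping the atom at zero. The slack $\eta/2$ preserves $\mathbb E|Bv|^\kappa\le1$, and hence the tail bound. The kernels converge in total variation for each $x$. So do the stationary laws, by the uniform coupling bound in Lemma 4. The loss is bounded, so the risks converge. $\square$

### C.4 The Marginal Density

*Proof of Theorem 6.* Put $R=T^{1/(\kappa+D-1)}\le T$ and $N_0=R^{D-1}(\log T)^{D+2}$.

**Part 1: Brackets.** Consider mixtures of functions $v\mapsto c_1\exp(-|Qv-b|^2/2)$ on $\mathbb R^D$, where $0\le c_1\le C$, $\|Q\|_{\rm op}\le C$ and $|b|^2\le C\log T$. The calculation in Lemma 6 bounds them by $T^C$ on the polydisc of every cell. Cover the ball of radius $R$ by $CR^{D-1}$ cells. On each, truncate the Taylor series at degree $C\log T$, round the coefficients to precision $T^{-C}$, and shift upward. This gives a set of at most $e^{CN_0}$ functions such that each mixture $g$ has a bracket $g^*$ in the set with $g\le g^*\le g+T^{-D-1}$ on the ball.

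**Part 2: Upper bound.** Let $n=\lceil C\log T\rceil$ with $C$ large. Send $x_0$ to infinity along a coordinate vector $\iota_i$. On the event $B_n\cdots B_1\iota_i\ne0$, the point $x_n$ also tends to infinity. By uniform ergodicity, this event has probability at most $M\rho^n$ for every $z_0$. Thus $B_n\cdots B_1=0$ with probability at least $1-T^{-2}$.

Given parameters in this event, $x_n$ is Gaussian. With $P_j=B_n\cdots B_{j+1}$, its mean is $b=\sum_jP_ja_j$ and its covariance is $V=\sum_jP_j\Sigma_jP_j'\succeq I/L$. The Cauchy–Schwarz inequality gives $b'V^{-1}b\le L^3n$. So the conditional density $g$ of $x_n$ on this event is a mixture as in Part 1. It is within $T^{-2}$ of $f$ in total variation, and $g\le2f$. The thinned sample $x_n,x_{2n},\dots$ is within $C/T$ of an i.i.d. sample from $g$.

Collapse the exterior of the ball to one point. Give that point mass $2MR^{-\kappa}$ in every bracket, and normalize. One of the resulting laws is within divergence $CR^{-\kappa}$ of the collapsed $g$. Put the uniform prior on them. By (1), a posterior draw based on the i.i.d. sample has squared Hellinger risk at most $C(nN_0/T+R^{-\kappa})$. Restricting the draw to the ball and returning to the thinned sample and to $f$ preserves this order. Finally, $R^{D-1}/T=R^{-\kappa}=T^{-\kappa/(\kappa+D-1)}$.

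**Part 3: Lower bound.** Let $m=\lceil C_*N_0\rceil$ with $C_*$ large. Choose $2m$ points in the unit ball of $\mathbb R^{D-1}$ that, together with the origin, are $\delta$-separated, where $\delta\asymp m^{-1/(D-1)}$. The Varshamov–Gilbert bound gives $e^{cm}$ subsets $\omega$ of size $m$ with $|\omega\setminus\omega'|\ge m/4$ for $\omega\ne\omega'$.

Fix $\beta\in(0,1/2]$ with $\log\beta/\log L$ irrational, and keep $w=(1-L^{-\kappa})/4$, $a=0$ and $\Sigma=I$. Let $B$ equal $\beta\binom1u\iota_1'$ with probability $w$, where $u$ is uniform on $\omega$. Let it equal $L\iota_1\iota_1'$ with probability $L^{-\kappa}(1-w\beta^\kappa)$, and zero otherwise. The first coordinate $s_t$ follows a scalar recursion $s_t=b_ts_{t-1}+e_{t,1}$ whose law depends on neither $\omega$ nor $T$.

We use the following case of Goldie (1991, Theorem 4.1). Suppose $b_t\ge0$ is i.i.d., bounded and independent of the Gaussian noise, $\mathbb Eb_t^\kappa=1$, and $\log b_t$ given $b_t>0$ is nonarithmetic. Then the stationary solution has $u^\kappa\Pr(|s_t|>u)$ converging to a finite positive limit. Since $|x_t|\le L|s_{t-1}|+|e_t|$, our processes lie in $\mathcal P_{1-w}(\kappa,M_1)$.

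Let $r=(\log T)/\delta$, and write $x_t=(s_t,y_t)$. If $s_t>r$ and $|e_t|<(\log T)/4$, then $|y_t/s_t-u|<\delta/2$, where $u=0$ for the last two types of matrix. Consider the event that $s_t>r$ and $y_t/s_t$ is within $\delta/2$ of $\omega\setminus\omega'$. Under $\omega$ it has probability at least $cr^{-\kappa}$, by the tail limit and the symmetry of $s_{t-1}$. Under $\omega'$ it has probability at most $Ce^{-c(\log T)^2}$. Hence $h^2(f_\omega,f_{\omega'})\ge cr^{-\kappa}$.

Give $\omega$ the uniform prior and reveal the type of each matrix. Apart from $x_0$, only the density $g(s,y)=m^{-1}\sum_{u\in\omega}\phi(y-\beta us)$ of $y_t$ given $s_{t-1}=s$ depends on $\omega$. It is a mixture as in Part 1. Replace it by its bracket inside the ball and by $\sup_{|u|\le1}\phi(y-\beta us)$ outside, and normalize in $y$. The divergence is at most the logarithm of the normalizing constant. This is at most $C/T$ for $|s|\le R/4$, and at most $C\log\langle s\rangle$ otherwise. As in (15),
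$$\mathrm I(\omega;X)\le C+CN_0+CTR^{-\kappa}\log T\le CN_0 .$$
For large $C_*$, Fano's inequality gives a minimax risk of at least $cr^{-\kappa}\ge R^{-\kappa}(\log T)^{-C}$. $\square$
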